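# Reciprocal Time Relation of Infinite Noncolliding Brownian Motion with Drift and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katori showed that $N$ noncolliding Brownian motions started at the origin with drifts $\nu$ turn, under time inversion, into the driftless system started from $\nu$. We extend this reciprocal time relation to infinitely many particles with starting points $\xi_1\le\xi_2\le\cdots$ and drifts $\nu_1\le\nu_2\le\cdots$, under a necessary and sufficient condition on the determinants $\det[e^{\xi_j\nu_k}]$. If the condition holds, the finite systems converge to a noncolliding Markov process, and time inversion exchanges $\xi$ and $\nu$. If it fails, every particle escapes to $-\infty$, and no Brownian Gibbs system with these data exists. For $\xi$ regularly varying with index $p\in(0,1)$ we find the threshold. With $c_p=\pi/\{p^p(1-p)^{1-p}\sin\pi p\}$, the condition holds if $\liminf\xi_j\nu_j/j>c_p$ and fails if $\limsup\xi_j\nu_j/j<c_p$.

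## 1 Introduction

Let $\mathbb W_N=\{x\in\mathbb R^N:x_1<\dots<x_N\}$, and let $B$ be a standard Brownian motion in $\mathbb R^N$ started at $0$. For $\xi,\nu\in\mathbb W_N$, Biane, Bougerol and O'Connell [7] showed that
$$
\mathbb P\big(\xi+B(t)+\nu t\in\mathbb W_N\text{ for all }t\ge0\big)=e^{-\xi\cdot\nu}\det_{1\le j,k\le N}[e^{\xi_j\nu_k}].\tag{1.1}
$$
Conditioning on this event gives the *noncolliding Brownian motion with drift* $X=(X_1,\dots,X_N)$, whose law we denote by $\mathbb P^\xi_\nu$. Its transition density is
$$
e^{-t|\nu|^2/2}\,\frac{\det[e^{\nu_jy_k}]}{\det[e^{\nu_jx_k}]}\,\det\Big[\frac{e^{-(y_j-x_k)^2/2t}}{\sqrt{2\pi t}}\Big].\tag{1.2}
$$
The multitime densities extend by continuity to $\xi,\nu\in\overline{\mathbb W}_N$. The case $\nu=0$ is the Dyson model with $\beta=2$.

The main theorem of Katori [14, Theorem 2.1] is the case $\xi=0$, $N<\infty$ of the *reciprocal time relation*
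$$
\Big(\tfrac1tX(t),\ t>0,\ \mathbb P^\xi_\nu\Big)\ \overset{\rm (law)}{=}\ \Big(X\big(\tfrac1t\big),\ t>0,\ \mathbb P^\nu_\xi\Big).\tag{1.3}
$$
A one-time version is due to Jones and O'Connell [13].

**Remark 1.** For finite $N$, the passage to general $\xi$ is not new. It is suggested in [14, Remark 3], and it belongs to the theory of time inversion of Watanabe [20], Gallardo and Yor [10], and Lawi [16]. We recall a short proof in Lemma 3.2.

For $N=\infty$, the first question is whether the two sides of (1.3) exist. The constructions known to us take one of the two sequences to be constant or equidistant.

- For $\nu=0$, Katori and Tanemura [15] constructed the infinite Dyson model, and [14] transferred their results to $\xi=0$. Assiotis and Li [4] have extended the driftless construction under essentially optimal conditions, which require $\sum_{|\xi_j|>1}\xi_j^{-2}<\infty$.
- Equidistant drifts describe the singular values of Brownian motion on $\mathrm{GL}_N(\mathbb C)$. Assiotis and Mirsajjadi [5] constructed their infinite limit from general initial data; see also Mirsajjadi [18].
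- Finite systems with both sequences equidistant were studied by Takahashi and Katori [19].

These works rest on explicit kernels or on intertwining relations.

Here we let $\xi=(\xi_j)_{j\ge1}$ and $\nu=(\nu_j)_{j\ge1}$ be any two nondecreasing sequences. Theorem 2.1 gives a necessary and sufficient condition for the infinite system to exist, and proves (1.3) whenever it does. Theorem 2.2 shows that, for regularly varying $\xi$ of index $p\in(0,1)$, existence is governed by the product $\xi_j\nu_j/j$, and it identifies the critical constant. For example, the self-dual system
$$
\xi_j=\nu_j=a\sqrt j
$$
exists if $a>\sqrt{2\pi}$ and does not exist if $0<a<\sqrt{2\pi}$. It does not exist for any $a$ if either sequence is replaced by zero.

We use the Brownian Gibbs property and the monotone couplings of Corwin and Hammond [9]. Fluctuations are controlled by log-concavity, as in Wu [21], through an inequality of Hargé [12]. The constant $c_p$ comes from self-similar solutions of the complex Burgers equation, which describes limit shapes of noncolliding bridges (Matytsin [17], Guionnet [11]). We use that equation in the elliptic form studied by Aggarwal and Huang [1, 2], and connect it to the particles by a touching argument in the manner of Barles and Souganidis [6]. No limit shape theorem other than the semicircle law is needed.

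Section 2 states the results and Section 3 proves them. Appendices A and B contain two deterministic lemmas on the self-similar solutions.

## 2 Preliminaries and Main Results

Consider random continuous curves $X_j$ on an open time interval, labeled by an interval of integers, with $X_j(t)<X_{j+1}(t)$ for all $j$ and $t$. We put $X_j=-\infty$ below the lowest label and $X_j=+\infty$ above the highest one. A *box* is a set $\Delta=J\times[t_1,t_2]$, where $J=\{j_1,\dots,j_2\}$ is a set of labels. Its boundary is
$$
\partial\Delta=\big(J\times\{t_1,t_2\}\big)\cup\big(\{j_1-1,j_2+1\}\times[t_1,t_2]\big).
$$
We call $X$ a *Gibbs system* if the following holds for every box. Given the values on $\partial\Delta$ and outside $\Delta$, the curves in $\Delta$ are independent Brownian bridges conditioned to avoid each other, $X_{j_1-1}$ and $X_{j_2+1}$.

A Gibbs system on $(0,\infty)$ has *data* $(\xi,\nu)$ if, almost surely,
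$$
\lim_{t\to0}X_j(t)=\xi_j,\qquad\lim_{t\to\infty}X_j(t)/t=\nu_j\qquad\text{for all }j.
$$
We write $Y\preceq X$ for stochastic domination in the pointwise order.

Let $\xi=(\xi_j)_{j\ge1}$ and $\nu=(\nu_j)_{j\ge1}$ be nondecreasing real sequences, and let $X^N$ be the $N$-particle process defined by their first $N$ terms. For $x<\xi_1$ and $v<\nu_1$, put $\xi_0=x$, $\nu_0=v$ and
$$
R_N(x,v)=e^{-xv}\,\frac{\det_{0\le j,k\le N}[e^{\xi_j\nu_k}]}{\det_{1\le j,k\le N}[e^{\xi_j\nu_k}]}.\tag{2.1}
$$
The ratio is defined by continuity when entries coincide.

**Theorem 2.1.** *The following are equivalent.*

(a) *$\inf_NR_N(x,v)>0$ for some, or equivalently for all, $x<\xi_1$ and $v<\nu_1$.*

(b) *There is a Gibbs system with data $(\xi,\nu)$.*

(c) *For every $k$, $(X^N_1,\dots,X^N_k)$ converges in law in $C([0,\infty))^k$ as $N\to\infty$.*

*Call $(\xi,\nu)$ admissible if these conditions hold, and denote the limit law by $\mathbb P^\xi_\nu$. Then:*

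(i) *$(\nu,\xi)$ is also admissible, and the reciprocal time relation (1.3) holds.*

(ii) *$\mathbb P^\xi_\nu$ is the stochastically largest Gibbs system with data $(\xi,\nu)$.*

(iii) *For each $s>0$, the pair $(X(s),\nu)$ is almost surely admissible, and the law of $X(s+\cdot)$ given the past is $\mathbb P^{X(s)}_\nu$.*

*If $(\xi,\nu)$ is not admissible, then $X_j^N(t)\to-\infty$ in probability for all $j\ge1$ and $t>0$.*

**Remark 2.** The ratio (2.1) can be evaluated in the two solvable cases.

If $\xi=0$ and the $\nu_j$ are distinct, $R_N(\cdot,v)$ is the unique function $1+\sum_jc_je^{(\nu_j-v)x}$ vanishing to order $N$ at $0$. Hence $R_N(x,v)=\mathbb P(\sum_{j\le N}e_j/(\nu_j-v)<-x)$, with independent standard exponential variables $e_j$. This extends to all $\nu$ by continuity, so (a) becomes $\sum_j(1+\nu_j-\nu_1)^{-1}<\infty$.

If $\nu_j=bj$ with $b>0$, the Vandermonde formula gives $R_N(x,0)=\prod_{j\le N}(1-e^{b(x-\xi_j)})$, and (a) becomes $\sum_je^{-b\xi_j}<\infty$. These summability conditions correspond to those in [4] and [5].

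The next theorem concerns a regime between these two cases. The sequence $\xi$ is *regularly varying with index $p$* if it is eventually positive and $\xi_{\lfloor uj\rfloor}/\xi_j\to u^p$ for every $u>0$.

**Theorem 2.2.** *Let $\xi,\nu$ be nondecreasing, and let $\xi$ be regularly varying with index $p\in(0,1)$. Put $q=1-p$ and*
$$
c_p=\frac{\pi}{p^p\,q^q\,\sin\pi p}.
$$

(i) *If $\liminf_j\xi_j\nu_j/j>c_p$, then $(\xi,\nu)$ is admissible, and hence (1.3) holds.*

(ii) *If $\limsup_j\xi_j\nu_j/j<c_p$, then $(\xi,\nu)$ is not admissible.*

**Corollary 2.3.** *Let $\xi,\nu$ be nondecreasing, with $\xi_j\sim aj^r$ and $\nu_j\sim bj^s$, where $a,b,r,s>0$. The pair is admissible if $r+s>1$, or if $r+s=1$ and $ab>c_r$. It is not admissible if $r+s<1$, or if $r+s=1$ and $ab<c_r$.*

**Remark 3.** Theorem 2.2 does not decide the case $\xi_j\nu_j/j\to c_p$, although Theorem 2.1 still applies there. We treat only configurations with a lowest particle, or by reflection a highest one. The two-sided configurations of [4, 14, 15] are not covered.

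## 3 Proofs of Theorems

The letter $C$ denotes absolute constants. Let $Z^k$ be the $k$-particle process with $\xi=\nu=0$, so that $Z^k(t)$ has the law of $\sqrt t$ times the GUE eigenvalues. Let $\gamma:(0,1)\to(-2,2)$ be the quantile function of the semicircle law. We use the standard facts [3]
$$
|\mathbb EZ^k_i(1)|\le C\sqrt k,\qquad \mathbb EZ^k_1(1)\le-\sqrt k\ \text{ for large }k,\qquad \frac{\mathbb EZ^k_i(1)}{\sqrt k}\to\gamma(s)\ \text{ if }\frac ik\to s\in(0,1).\tag{3.1}
$$
Adding a line $x+vt$ to all curves changes the data to $(\xi+x,\nu+v)$. Brownian scaling changes them to $(c\xi,\nu/c)$.

### 3.1 Finite systems

**Lemma 3.1.** *Let $X$ and $Y$ be Gibbs systems.*

(i) *Suppose they are independent, and $Y\le X$ on $\partial\Delta$ with probability at least $1/2$. Then at each point of $\Delta$ where the variances are finite,*
$$
\mathbb EY_j(t)\le\mathbb EX_j(t)+3\sqrt{\operatorname{Var}X_j(t)}+3\sqrt{\operatorname{Var}Y_j(t)}.
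$$

(ii) *Suppose they have data. Let $J=\{j_1,\dots,j_2\}$ be a set of common labels, where $j_1$ is the lowest label of $Y$ and $j_2$ is the highest label of $X$. If on $J$ the data of $Y$ are at most those of $X$, then $(Y_j)_{j\in J}\preceq(X_j)_{j\in J}$.*

*Proof.* The law of the conditioned bridges in a box is stochastically increasing in their endpoints and in the two neighboring curves ([9, Lemmas 2.6 and 2.7]; see [1] for this two-sided form). Resampling in $\Delta$ therefore gives a coupling in which $Y\le X$ on $\Delta$ with probability at least that of $Y\le X$ on $\partial\Delta$. Now (i) follows from Chebyshev's inequality.

For (ii), apply the coupling to $Y-\varepsilon(1+t)$ and $X$ on $J\times[\delta,1/\delta]$. The boundary inequality has probability tending to one as $\delta\to0$. Then let $\varepsilon\to0$. ∎

For $s>0$ put $\|w\|_s=\sup_{t>0}|w(t)|/(\sqrt s+t/\sqrt s)$.

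**Lemma 3.2.** *Let $N<\infty$ and $\xi,\nu\in\overline{\mathbb W}_N$. Under $\mathbb P^\xi_\nu$ put $m_j(t)=\mathbb EX_j(t)$ and $\widetilde X_j=X_j-m_j$.*

(i) *$X$ is a Gibbs system with data $(\xi,\nu)$, and (1.3) holds. In particular, the means under $\mathbb P^\nu_\xi$ are $t\,m_j(1/t)$.*

(ii) *$\operatorname{Var}X_j(t)\le t$, $\ \mathbb E|\widetilde X_j(t)-\widetilde X_j(s)|^4\le3(t-s)^2$, and $\mathbb E\|\widetilde X_j\|_s^4\le C$.*

(iii) *$m_1+\dots+m_k$ is convex for each $k\le N$.*

(iv) *For $i\le k\le N$, $s\ge0$ and $\delta>0$,*
$$
m_i(s+\delta)\le m_k(s)+\nu_k\delta+\sqrt\delta\,\mathbb EZ_i^k(1).\tag{3.2}
$$

*Proof.* (i) First let $\xi,\nu\in\mathbb W_N$. The Gibbs property and the data are clear from the definition by conditioning. The process $B'(s)=sB(1/s)$ is a Brownian motion, and
$$
t^{-1}(\xi+B(t)+\nu t)=\nu+B'(1/t)+\xi/t.
$$
The two sides have the same noncollision event, which proves (1.3). If $X'$ has data in $\mathbb W_N$ within $\varepsilon$ of $(\xi,\nu)$, Lemma 3.1 gives
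$$
X'-\varepsilon(1+t)\preceq X\preceq X'+\varepsilon(1+t).\tag{3.3}
$$
Both (1.3) and (3.3) pass to coinciding entries, and (3.3) identifies the data of the limit. By the form of (1.2), the limit consists of noncolliding bridges between any two positive times, so it is a Gibbs system.

(ii) Let $\xi,\nu\in\mathbb W_N$. Relative to the unconditioned Gaussian law, the density of $(X(t_1),\dots,X(t_M))$ is proportional to the probability of no collision given these values. The constraint is convex, so this function is log-concave by Prékopa's theorem and discretization of time.

Hargé's inequality [12] states the following. If $U'$ has a log-concave density with respect to the law of a Gaussian vector $U$, then $\mathbb EF(U'-\mathbb EU')\le\mathbb EF(U-\mathbb EU)$ for convex $F$. Thus $\mathbb EF(\widetilde X_j)\le\mathbb EF(B_1)$ for nonnegative convex functions $F$ of finitely many values. The three bounds follow, since the law of $\|B_1\|_s$ does not depend on $s$. They pass to coinciding entries by Fatou's lemma.

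(iii) In the box $\{1,\dots,k\}\times[t_1,t_2]$, removing the ceiling $X_{k+1}$ raises the curves. Without a ceiling their sum has linear conditional mean, because the sum of free bridges is independent of their differences.

(iv) Use the Markov property at time $s$. By Lemma 3.1(ii), the lowest $k$ curves of $X(s+\cdot)$ are dominated by $X_k(s)+\nu_kt+Z^k(t)$. ∎

The bound on $\|\widetilde X_j\|_s$ implies that, almost surely,
$$
\widetilde X_j(t)\to0\quad(t\to0),\qquad\widetilde X_j(t)/t\to0\quad(t\to\infty).\tag{3.4}
$$
In particular $m_j(0+)=\xi_j$ and $m_j(t)/t\to\nu_j$.

**Lemma 3.3.** *In the setting of Lemma 3.2, let $j\le N$ and $k>j$, with $m_k=+\infty$ if $k>N$. Suppose $\xi_j\ge x$, $\nu_j\ge v$, and $m_k(t)\ge x+vt$ for all $t>0$. Then*
$$
m_j(t)\ge x+vt-C\sqrt{(k-j)t}\qquad\text{for all }t>0.
$$

*Proof.* We may assume $k\le N+1$. Put $n=k-j+1$ and fix $s>0$. With $Z^n$ independent of $X$, define
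$$
Y_{j-1+i}(t)=x+vt+Z^n_i(t)-M\sqrt n\,(\sqrt s+t/\sqrt s),\qquad1\le i\le n.
$$
By (3.1) and Lemma 3.2(ii), an absolute constant $M>0$ can be chosen so that $Y_k\le X_k$ on $(0,\infty)$ with probability at least $3/4$. The data of $Y$ are strictly below those of $X$, and $Y_{j-1}=-\infty$. Hence Lemma 3.1(i) applies in $\{j,\dots,k-1\}\times[\delta,1/\delta]$ for small $\delta$. It gives
$$
m_j(s)\ge\mathbb EY_j(s)-6\sqrt s\ge x+vs-C\sqrt{ns}.\qquad∎
$$

### 3.2 The infinite system

*Proof of Theorem 2.1.* Put $m^N_j=\mathbb EX^N_j$. By Lemma 3.1(ii), $X^N$ decreases stochastically in $N$. Consider the condition

(d) $\inf_{N\ge k}m_k^N(t_0)>-\infty$ for some $k\ge1$ and $t_0>0$.

If (d) fails, the variance bound gives $X_j^N(t)\to-\infty$ in probability for all $j$ and $t>0$. Thus (c) implies (d). A Gibbs system $Y$ as in (b) is dominated by every $X^N$, so (b) also implies (d).

Let $W$ be an independent one-dimensional Brownian motion. By (1.1), and by (3.3) when entries coincide,
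$$
R_N(x,v)=\mathbb P\big(x+W(t)+vt<X^N_1(t)\text{ for all }t\ge0\big).
$$
If (d) fails, this tends to zero. If (b) holds, it is at least the same probability with $Y_1$ in place of $X_1^N$. That probability is positive, because $Y_1(t)-x-vt$ is continuous, positive at $0$, and of positive asymptotic slope.

It remains to derive (b), (c) and (i)–(iii) from (d).

*Step 1: convergence at positive times.* By (3.2) with $i=k$, the means $m^N_k(t)$ are bounded below uniformly in $N$ and $t\le t_0$. The same argument for $(\nu,\xi)$ bounds $m_k^N(t)/t$ from below for $t\ge t_0$. Lemma 3.3 then gives a constant $C_1$, independent of $N$, such that
$$
m_1^N(t)\ge-C_1(1+t).\tag{3.5}
$$
Hence $m_j^N$ decreases to a finite limit $m_j$. By Lemma 3.2(iii), the convergence is locally uniform on $(0,\infty)$. Convexity also shows that the finite limits
$$
x_j=m_j(0+)\le\xi_j,\qquad v_j=\lim_{t\to\infty}m_j(t)/t\le\nu_j
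$$
exist.

The centered curves are tight by Lemma 3.2(ii), and stochastic monotonicity makes the limit law unique. So $X^N$ converges on $(0,\infty)$ to a process $X$ with means $m_j$. The bounds in Lemma 3.2(ii) hold for $X$, and therefore so does (3.4). Inequality (3.2) also passes to the limit.

*Step 2: the limit is a Gibbs system.* Fix $k$ and a compact interval $I\subset(0,\infty)$. Choose a smooth $\varphi\ge0$, compactly supported in $(0,\infty)$ and equal to $1$ on $I$. Put
$$
\Gamma=\min_I(X_{k+1}-X_k),\qquad U=\sum_{j\le k}\int\varphi''X_j\,dt,\qquad c=\frac k2\int\varphi'^2dt.
$$
Subtracting $h\varphi$ from the lowest $k$ curves, where $h\in[0,1]$, preserves noncollision and increases $\Gamma$ by $h$. Apply the Cameron–Martin formula to the bridges in a box containing the support of $\varphi$. For $X^N$ with $N>k$ this gives
$$
\mathbb P(h\le\Gamma<h+\varepsilon)\ge e^{-M-c}\,\mathbb P(\Gamma<\varepsilon,\ |U|<M).
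$$
Summing over the multiples $h$ of $\varepsilon$ in $[0,1]$ yields
$$
\mathbb P(\Gamma<\varepsilon,\ |U|<M)\le\varepsilon e^{M+c}.
$$
The event is open, so the bound also holds for $X$. Letting $\varepsilon\to0$ and then $M\to\infty$ shows that $X$ is strictly ordered on $(0,\infty)$.

The law of the conditioned bridges depends continuously on strictly ordered boundary values, since the avoidance event has positive probability and null boundary [9, Corollaries 2.9 and 2.10]. Thus the Gibbs property passes to $X$. By (3.4), its data are $(x_j),(v_j)$.

*Step 3: identification of the data.* Let $k\ge2$ and $x<\min(\xi_1,x_k)$. By (3.5), there is $v\le\nu_1$ such that $m^N_k(t)\ge m_k(t)\ge x+vt$ for all $t$ and $N$. Lemma 3.3 gives $m_1(t)\ge x+vt-C\sqrt{kt}$. Hence
$$
x_1\ge\min(\xi_1,x_k)\qquad\text{for every }k.
$$
Suppose $x_1<\xi_1$. Then $x_k=x_1$ for all $k$, so $X+(\xi_1-x_1)$ is a Gibbs system with data at most $(\xi,\nu)$. It is dominated by every $X^N$. This gives $m_1+(\xi_1-x_1)\le m_1$, which is impossible. Thus $x_1=\xi_1$.

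For $j>1$, consider the system with data $(\xi_i,\nu_i)_{j\le i\le N}$. After relabeling it dominates $X^{N-j+1}$, so these systems satisfy (d). It is also dominated by $(X^N_j,\dots,X^N_N)$. Applying the result just proved to its lowest curve gives $x_j=\xi_j$.

By Lemma 3.2(i), the pair $(\nu,\xi)$ satisfies (d), with limiting means $t\,m_j(1/t)$. Therefore $v_j=\nu_j$ as well, and (b) is proved.

By Dini's theorem, $m_j^N\to m_j$ uniformly on each $[0,T]$, which gives (c). Statement (i) is the limit of Lemma 3.2(i). Statement (ii) follows from Lemma 3.1(ii).

*Step 4: the Markov property.* Given the past up to time $s$, the process $X(s+\cdot)$ is almost surely a Gibbs system with data $(X(s),\nu)$. So this pair is admissible, and the conditional law is dominated by $\mathbb P^{X(s)}_\nu$.

Write $m_j(t;\xi)$ and $m_j^N(t;\xi)$ to show the initial configuration. The latter is increasing in $\xi$, so
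$$
\mathbb E\,m_j(t;X(s))\le\mathbb E\,m^N_j(t;X(s))\le\mathbb E\,m_j^N(t;X^N(s))=m^N_j(s+t)\ \downarrow\ \mathbb EX_j(s+t).
$$
The two ordered laws therefore have the same means almost surely, so they coincide. This proves (iii). ∎

We record a consequence of (d) and Lemma 3.1(ii).

(M) *If $(\xi',\nu')$ is admissible, and $\xi_j\ge\xi'_j$, $\nu_j\ge\nu_j'$ for all large $j$, then $(\xi,\nu)$ is admissible. Deleting or inserting finitely many initial terms in both sequences does not affect admissibility.*

Indeed, $m^N_K$ is at least the mean of the lowest curve in the system with labels $K,\dots,N$, and that system dominates $X^{N-K+1}$ after relabeling.

### 3.3 The threshold

For a function $\Phi(t,u)$ with $\Phi_u>0$, put
$$
\mathcal L\Phi=\Phi_{tt}+\pi^2\,\Phi_u^{-4}\,\Phi_{uu}.
$$

**Lemma 3.4.** *Let $n\to\infty$ along a sequence. Let $X^{(n)}$ be finite or admissible infinite noncolliding Brownian motions with drift, whose labels include all integers in $[n/2,n]$. Let $\Phi$ be $C^2$ near $(t_0,1)$, with $t_0>0$ and $\Phi_u(t_0,1)>0$. Put*
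$$
d_n(t,j)=n^{-1/2}\,\mathbb EX^{(n)}_j(t)-\Phi(t,j/n),
$$
*and suppose $d_n(t_n,n)\to0$ for some $t_n\to t_0$.*

(i) *If $d_n\ge-o(1)$ uniformly for $(t,j/n)$ near $(t_0,1)$, then $\mathcal L\Phi(t_0,1)\le0$.*

(ii) *If $d_n\le o(1)$ uniformly there, then $\mathcal L\Phi(t_0,1)\ge0$.*

*Proof.* For $t_-<t_0<t_+$, $\mu>0$ and $s_0\in(0,1)$, consider
$$
V(t,u)=c_0+c_1t+\sqrt\mu\,r(t)\,\gamma\Big(s_0+\frac{u-1}\mu\Big),\qquad r(t)^2=\frac{(t-t_-)(t_+-t)}{t_+-t_-}.
$$
Since $r''=-1/(4r^3)$ and $\pi^2\gamma''=\gamma\gamma'^4/4$, we have $\mathcal LV=0$.

These functions realize every second-order Taylor polynomial at $(t_0,1)$ with positive $u$-derivative and $\mathcal L=0$ at that point. The parameters are chosen in the following order.

1. Choose $t_\pm$ to fix $V_{tu}/V_u=r'/r$, which takes all real values.
2. Choose $s_0$ to fix $V_{uu}/V_u^3=\gamma\gamma'/(4\pi^2r^2)$, which also takes all real values.
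3. Choose $\mu$ to fix $V_u$, and then $c_0,c_1$ to fix $V$ and $V_t$. The equation determines $V_{tt}$.

Let $M=\lfloor\mu n\rfloor$ and $T=t_+-t_-$. With $Z^M$ independent of $X^{(n)}$, define
$$
Y_j(t)=\sqrt n\,(c_0+c_1t)+\frac{t_+-t}T\,Z^M_{\lfloor s_0M\rfloor+j-n}\Big(\frac{T(t-t_-)}{t_+-t}\Big).
$$
Up to the added line, these are noncolliding bridges from $(t_-,0)$ to $(t_+,0)$, so $Y$ is a Gibbs system. By (3.1), $n^{-1/2}\mathbb EY_j(t)=V(t,j/n)+o(1)$ uniformly near $(t_0,1)$.

In this neighborhood the variances of $X^{(n)}$ and $Y$ are bounded. Moreover, Lemma 3.2(ii) and a union bound over $O(n)$ labels show that both systems stay within $\varepsilon\sqrt n$ of their means there, except with probability $O(\varepsilon^{-4}n^{-1})$.

Assume the hypothesis of (i), and suppose $\mathcal L\Phi(t_0,1)>0$. Choose $\eta>0$ so that $\mathcal L$ annihilates
$$
\Phi-\eta\{(t-t_0)^2+(u-1)^2\}
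$$
at $(t_0,1)$. Let $V$ have the same second-order Taylor polynomial as this function. For small $\delta$, we have $V\le\Phi-\eta\delta^2/2$ on the boundary of the square $|t-t_0|,|u-1|\le\delta$.

Let $\Delta$ be the box with $|t-t_0|\le\delta$ formed by those labels of $X^{(n)}$ with $|j-n|\le\delta n$. With probability tending to one,
$$
Y+\sqrt n\,\eta\delta^2/4\le X^{(n)}\quad\text{on }\partial\Delta.
$$
This remains true if $\Delta$ contains the highest label, because the next curve of $X^{(n)}$ is then $+\infty$. Lemma 3.1(i) at label $n$ and time $t_n$ gives $V(t_0,1)+\eta\delta^2/4\le\Phi(t_0,1)$ in the limit. This contradicts $V(t_0,1)=\Phi(t_0,1)$.

Part (ii) follows by reversing the inequalities. ∎

*Proof of Theorem 2.2.* By the smooth variation theorem [8, Section 1.8], there is a positive smooth function $\alpha$ with $\alpha(j)\sim\xi_j$ and $u\alpha'(u)/\alpha(u)\to p$. Put
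$$
\beta(u)=u/\alpha(u),\qquad T_n=\alpha(n)/\beta(n).
$$
Both $\alpha$ and $\beta$ eventually increase to infinity, and $nT_n=\alpha(n)^2$. With $u=j/n$ in a compact subset of $(0,\infty)$, uniformly as $n\to\infty$,
$$
\alpha(j)/\alpha(n)=u^p+o(1),\qquad T_n/T_j=u^{q-p}+o(1).\tag{3.6}
$$
If $X$ has means $m_j$, its Brownian rescaling $X^{(n)}(t)=T_n^{-1/2}X(T_nt)$ satisfies
$$
n^{-1/2}\,\mathbb EX^{(n)}_j(t)=m_j(T_nt)/\alpha(n).\tag{3.7}
$$

**(i)** Lemma A.1 provides a smooth convex function $\psi$ on $(0,\infty)$ and a constant $c>0$ with
$$
c(1+c_p\tau)\le\psi(\tau)\le1+c_p\tau,
$$
such that $G(t,u)=u^p\psi(tu^{q-p})$ satisfies $G_u>0$, $G_{tt}>0$ and $\mathcal LG=0$.

Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^6c_p<\liminf\xi_j\nu_j/j$. Choose an integer $L$ with $L^{\min(p,q)}>4/c$. With $C$ the constant of Lemma 3.3, put $\Lambda=C\sqrt L/(\varepsilon\sqrt{c_p})$. For $j\ge K$ define
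$$
\lambda_j=1+\varepsilon+\Lambda\frac{\log K}{\log j},\qquad\xi^K_j=(1+\varepsilon)\lambda_j\alpha(j),\qquad\nu^K_j=(1+\varepsilon)c_p\lambda_j\beta(j).
$$
For large $K$ these two sequences are nondecreasing. They are eventually below $(1+\varepsilon)^3\xi_j$ and $(1+\varepsilon)^{-3}\nu_j$, respectively. By (M) and Brownian scaling, it suffices to show that $(\xi^K,\nu^K)$ is admissible for one large $K$.

Let $m_j$ be the means of the system with data $(\xi_j^K,\nu_j^K)_{K\le j\le N}$. Introduce the barrier
$$
w_j(t)=\lambda_j\,\alpha(j)\,\psi(t/T_j),
$$
which satisfies
$$
c\lambda_j\{\alpha(j)+c_p\beta(j)t\}\le w_j(t)\le\lambda_j\{\alpha(j)+c_p\beta(j)t\}.\tag{3.8}
$$
We claim that for some large $K$ one has $m_j\ge w_j$ for all $N\ge j\ge K$. This gives (d) and proves (i).

Suppose instead that for every large $K$ the claim fails for some $N$. Then
$$
z=\sup_{K\le j\le N,\ t>0}\frac{w_j(t)-m_j(t)}{1+t}>0.
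$$
By (3.8), the quotient is negative near $t=0$ and $t=\infty$. So the supremum is attained, say at label $n$ and time $T_n\tau$. Add $z(1+t)$ to all curves and call the new means $\widehat m_j$. Then
$$
\widehat m_j\ge w_j\ \text{ for all }j\ge K,\qquad\widehat m_n(T_n\tau)=w_n(T_n\tau),\tag{3.9}
$$
where $\widehat m_j=+\infty$ for $j>N$.

We first locate this contact point. For large $K$ we have $\lambda_{Ln}\ge\lambda_n/2$, $\alpha(Ln)\ge4\alpha(n)/c$ and $\beta(Ln)\ge4\beta(n)/c$. Thus (3.8) and (3.9) give $\widehat m_{Ln}(t)\ge\xi^K_n+\nu^K_nt$ for all $t$. By Lemma 3.3,
$$
\widehat m_n(t)\ge\xi^K_n+\nu^K_nt-C\sqrt{Lnt}.
$$
Put $t=T_n\tau$, use (3.8) and (3.9), and divide by $\alpha(n)$. This gives
$$
\varepsilon\lambda_n(1+c_p\tau)\le C\sqrt{L\tau}.
$$
Hence $\tau$ lies in a compact subset of $(0,\infty)$ independent of $K$. Also $\lambda_n\le\Lambda/2$, which forces $n\ge K^2$.

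Let $K\to\infty$ along a sequence on which $\tau\to t_0$ and $\lambda_n\to\lambda\ge1+\varepsilon$. Note that $\lambda_j/\lambda_n\to1$ uniformly for $j/n\in[1/2,2]$. By (3.6), (3.7) and (3.9), Lemma 3.4(i) applies to the rescaled shifted systems with $\Phi=\lambda G$. It gives $\mathcal L(\lambda G)(t_0,1)\le0$. But
$$
\mathcal L(\lambda G)=(\lambda-\lambda^{-3})\,G_{tt}>0.\tag{3.10}
$$
This contradiction proves the claim.

**(ii)** Suppose the pair is admissible. By (M), we may assume that $\xi_j=a\alpha(j)$ and $\nu_j=b\beta(j)$ for large $j$, where $a,b>0$ and $ab<c_p$. Since $c_p=c_q$, Theorem 2.1(i) allows us to assume $p\le q$. Let $m_j$ be the means of the infinite system, and put
$$
h_n(\tau)=\frac{m_n(T_n\tau)}{\alpha(n)},\qquad H(\tau)=\limsup_{n\to\infty,\ \tau'\to\tau}h_n(\tau').
$$
The function $H$ is upper semicontinuous. Taking $s=0$ and $i=k=n$ in (3.2) gives
$$
H(\tau)\le a+b\tau+C\sqrt\tau.
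$$

For a lower bound, use (3.2) with $i=1$, $k=n$, $s=T_n\tau$ and $\delta=n/(4\nu_n^2)=T_n/(4b^2)$. Together with (3.1) and (3.5), it gives for large $n$
$$
m_n(s)\ge\frac{\alpha(n)}{4b}-C_1(1+s+\delta).
$$
The last term is $o(\alpha(n))$, so $\liminf h_n(\tau)\ge1/(4b)$. For the pair $(\nu,\xi)$, the function corresponding to $h_n(\tau)$ is $\tau h_n(1/\tau)$. The same argument therefore gives $\liminf h_n(\tau)\ge\tau/(4a)$. Combining the two bounds,
$$
H(\tau)\ge\tfrac14\sqrt{\tau/(ab)}.
$$

Lemma B.1 now provides $\lambda\in(0,1)$, $t_0>0$ and a local solution $G(t,u)=u^p\psi(tu^{q-p})$ from Lemma A.1 such that
$$
H\le\lambda\psi\ \text{ near }t_0,\qquad H(t_0)=\lambda\psi(t_0).
$$
Choose a sequence $n\to\infty$ and times $t_n\to t_0$ with $h_n(t_n)\to H(t_0)$. By the definition of $H$ and compactness, $h_j\le\lambda\psi+o(1)$ uniformly near $t_0$. Hence (3.6) and (3.7) give
$$
n^{-1/2}\,\mathbb EX^{(n)}_j(t)=\frac{\alpha(j)}{\alpha(n)}\,h_j\Big(\frac{T_n}{T_j}t\Big)\le\lambda G(t,j/n)+o(1)
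$$
uniformly near $(t_0,1)$. Lemma 3.4(ii) yields $\mathcal L(\lambda G)(t_0,1)\ge0$. The identity in (3.10) shows that this quantity is negative, since now $\lambda<1$. This contradiction proves (ii). ∎

*Proof of Corollary 2.3.* If $r<1$, apply Theorem 2.2 with $p=r$. If $r\ge1$, choose $p\in(0,1)$ with $p+s>1$, apply Theorem 2.2 to $(j^p,\nu_j)$, and use (M). ∎

# Appendices

## A Self-similar solutions

Let $p,q>0$ with $p+q=1$. Put
$$
D=p\sin A\cos B+q\cos A\sin B,\qquad\theta=\frac Aq+\frac Bp,
$$
$$
\mathcal T=\{(A,B):A,B>0,\ A+B<\pi,\ D>0\}.
$$
For $\kappa>0$ and $(A,B)\in\mathcal T$, define $F=\kappa(\pi/D)^q$, $E=\kappa^{-1}(\pi/D)^p$, and
$$
\tau=\frac{E\sin B}{F\sin A},\qquad y=E\cos B+\tau F\cos A=E\,\frac{\sin(A+B)}{\sin A}=\tau F\,\frac{\sin(A+B)}{\sin B}.\tag{A.1}
$$

**Lemma A.1.**

(i) *For fixed $\theta$ and $\kappa$, we have $d\tau/dA<0$. Thus locally $y=\psi(\tau)$, where $\psi$ is smooth and depends smoothly on $(\theta,\kappa)$. The function $G(t,u)=u^p\psi(tu^{q-p})$ satisfies $G_u>0$, $G_{tt}>0$ and $\mathcal LG=0$.*

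(ii) *For $\theta=\pi$ and a suitable $\kappa$, the function $\psi$ is defined on all of $(0,\infty)$, and $c(1+c_p\tau)\le\psi(\tau)\le1+c_p\tau$ for some $c>0$.*

*Proof.* (i) Write $A=q\phi$ and $B=p(\theta-\phi)$. Then $dD/d\phi=(p-q)\sin A\sin B$, and so
$$
\frac{d\log\tau}{d\phi}=-\frac{(p-q)^2\sin A\sin B}{D}-\frac D{\sin A\sin B}<0.
$$
For $\zeta=\sigma+i\phi$, put $f=\kappa e^{q\zeta}$ and $g=\kappa^{-1}e^{p(\zeta-i\theta)}$. Their arguments are $A$ and $-B$. Define
$$
t=-\frac{\operatorname{Im}g}{\operatorname{Im}f},\qquad x=g+tf\in\mathbb R,\qquad\Omega=pfg+\tfrac12tf^2,\qquad u=\frac{\operatorname{Im}\Omega}{\pi}.
$$
Then
$$
\pi u=e^\sigma\{p\sin(A-B)+\cos A\sin B\}=e^\sigma D.
$$
It follows that $t=u^{p-q}\tau$ and $x=u^py$. Hence $(t,u)$ are local coordinates, and $x=G(t,u)$.

Since $p\,d(fg)=f\,dg$, we have
$$
d\Omega=f\,dx-\tfrac12f^2dt.\tag{A.2}
$$
Write $f=v+iw$, so that $w>0$. The imaginary part of (A.2) gives $G_t=v$ and $G_u=\pi/w>0$. So $(t,x)$ are also local coordinates, and in them (A.2) gives the complex Burgers equation $f_t+ff_x=0$. Therefore
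$$
G_{tt}=v_t+vv_x=ww_x,\qquad G_{uu}=-\pi^2w_x/w^3,
$$
which proves $\mathcal LG=0$.

Differentiating $x=g+tf$ at fixed $t$ gives $f_x=\{t+pg/(qf)\}^{-1}$. The argument of $g/f$ is $-(A+B)\in(-\pi,0)$. Hence $w_x>0$ and $G_{tt}>0$.

(ii) For $\theta=\pi$ and $\phi\in(0,\pi)$ we have $A+B<\pi$. Since $s\cot s$ decreases on $(0,\pi)$,
$$
\frac D{\sin A\sin B}=q\cot q\phi+p\cot p(\pi-\phi)>\cot\phi+\cot(\pi-\phi)=0.
$$
So the whole segment lies in $\mathcal T$. At its two ends,
$$
\tau\to0,\quad y\to\kappa^{-1}\Big(\frac\pi{p\sin\pi q}\Big)^p\quad(\phi\to\pi),\qquad\tau\to\infty,\quad\frac y\tau\to\kappa\Big(\frac\pi{q\sin\pi p}\Big)^q\quad(\phi\to0).
$$
The product of the two finite limits is $c_p$. Choose $\kappa$ so that the first equals $1$. The upper bound then follows from convexity, and the lower bound from positivity and these limits. ∎

## B Touching a subcritical profile

**Lemma B.1.** *Let $p\le q$ and $a,b>0$ with $ab<c_p$. Let $H$ be upper semicontinuous on $(0,\infty)$, and suppose that for some positive constants $c,C_2$,*
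$$
c\sqrt\tau\le H(\tau)\le a+b\tau+C_2\sqrt\tau.
$$
*Then there are $\lambda\in(0,1)$, $t_0>0$ and a local function $\psi$ from Lemma A.1(i) such that $H\le\lambda\psi$ near $t_0$, with equality at $t_0$.*

*Proof.* Choose $\lambda<1$ and $b'>0$ with $\lambda b'>b$ and $\lambda c_p/b'>a$. Put $\theta_*=\pi/(2pq)$. For $\theta<\theta_*$ we have $p\theta<\pi$, so we may take $\kappa=b'(\pi^{-1}q\sin p\theta)^q$. Then
$$
F=b'\Big(\frac{q\sin p\theta}D\Big)^q,\qquad E=\frac\pi{b'(q\sin p\theta)^qD^p}.\tag{B.1}
$$
For $\theta_1<\theta_*$ define
$$
\mathcal E=\{(A,B)\in\mathcal T:\theta\le\theta_1,\ H(\tau)\ge\lambda y\}.
$$
On the diagonal $A=B<\pi/2$ we have $\theta<\theta_*$ and $y^2/\tau=4\pi\cot A$, which tends to $0$ as $A\uparrow\pi/2$. By the lower bound on $H$, we can fix $\theta_1<\theta_*$ so that $\mathcal E$ is nonempty.

We show that $\mathcal E$ is compact. It is closed in $\mathcal T$, and on it
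$$
\lambda y\le a+b\tau+C_2\sqrt\tau.\tag{B.2}
$$
Suppose that points of $\mathcal E$ tend to $(A_0,B_0)\in\partial\mathcal T$, with $\theta\to\theta_0\le\theta_1$. In each of the following cases, (A.1) and (B.1) contradict (B.2).

1. *$A_0=0<B_0$.* Then $D\to q\sin p\theta_0$, $\tau\to\infty$ and $y/\tau\to b'>b/\lambda$.

2. *$B_0=0<A_0<\pi$.* Then $D\to p\sin q\theta_0$, $\tau\to0$, and
$$
y\to\frac\pi{b'(q\sin p\theta_0)^q(p\sin q\theta_0)^p}\ge\frac{c_p}{b'}>\frac a\lambda.
$$
The first inequality holds because $q\log\sin p\theta+p\log\sin q\theta$ is concave on $(0,\pi/q)$, and its derivative $pq(\cot p\theta+\cot q\theta)$ vanishes at $\theta=\pi$.

3. *$A_0=B_0=0$.* Then $D\sim pq\theta$, so $F\to b'$ and $E\to\infty$. Hence $y=(1+o(1))(E+b'\tau)$, which is incompatible with (B.2) since $\lambda b'>b$.

4. *$A_0,B_0>0$ and $A_0+B_0<\pi$.* Then $D\to0$, so $E,F\to\infty$. Thus $y\to\infty$ and $y/\tau\to\infty$.

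5. *$A_0+B_0=\pi$.* Here $pq\theta_0=p\pi+(q-p)B_0<\pi/2$, which forces $p<q$ and $B_0<\pi/2$. The limit of $D$ is $(p-q)\sin B_0\cos B_0$ and is nonnegative, so $(A_0,B_0)=(\pi,0)$. Again $D\to0$ and $E,F\to\infty$. The identities
$$
q\sin(A+B)=D+(q-p)\sin A\cos B,\qquad p\sin(A+B)=D-(q-p)\cos A\sin B
$$
show that $\sin(A+B)/\sin A$ and $\sin(A+B)/\sin B$ stay bounded below by a positive constant. Thus $y\to\infty$ and $y/\tau\to\infty$.

So $\mathcal E$ is compact. Take a point of $\mathcal E$ at which $\theta$ is smallest, and let $\theta_0$ and $t_0$ be its values of $\theta$ and $\tau$. Near this point, Lemma A.1(i) gives $y=\psi_\theta(\tau)$, smoothly in $(\theta,\tau)$.

For $\theta$ slightly below $\theta_0$, minimality gives $H<\lambda\psi_\theta$ on a fixed neighborhood of $t_0$. Letting $\theta\uparrow\theta_0$, we obtain $H\le\lambda\psi_{\theta_0}$ there. Equality holds at $t_0$ because the chosen point belongs to $\mathcal E$. ∎
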